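# A Sharp Error Criterion for the Self-Adaptive Stepsize of an Inertial Extragradient Method for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial extragradient method of Yordsorn, Kumam, ur Rehman and Ibrahim obtains its stepsize by dividing by a combination of three bifunction values. We determine how accurately this denominator must be evaluated for pseudomonotone Lipschitz-type problems when the subproblems are solved exactly. A nonincreasing summable sequence of absolute error bounds $\varepsilon_n>0$ guarantees convergence if and only if $\sum_n2^{-n}\log(1/\varepsilon_n)=\infty$. Here convergence means that the iterates of smallest residual converge weakly to a solution, as does the whole sequence when the space is finite-dimensional or the bifunction is monotone. Thus $\varepsilon_n=\exp(-a^n)$ suffices exactly when $a\ge2$. For independent centered Gaussian errors the threshold is $\sqrt2$. We also give a safeguard that restores weak convergence of the whole sequence in every Hilbert space, under arbitrary errors in the denominator.

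**Keywords:** equilibrium problem; pseudomonotone bifunction; self-adaptive stepsize; evaluation errors; Brjuno condition; weak convergence

## 1. Introduction

Equilibrium problems [1,2] cover minimization, variational inequalities and noncooperative games. The extragradient method [3] was carried over to them in [4,5], and the half-space technique of [6] simplifies its second subproblem. In these methods the stepsize must be small relative to the Lipschitz-type constants [7] of the bifunction $f$, which are rarely available.

Hieu, Quy and Vy [8] removed this requirement by estimating the constants during the run. Yordsorn et al. [9] added inertia and relaxation and proved weak convergence. Related methods appear in [10–12]. From the three points $w_n,y_n,z_n$ of an iteration, the rule of [9] forms

$$
s_n=\|w_n-y_n\|^2+\|z_n-y_n\|^2,\qquad d_n=f(w_n,z_n)-f(w_n,y_n)-f(y_n,z_n),\tag{1}
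$$

and it caps the next stepsize at $\mu s_n/(2d_n)$ when $d_n>0$. Both $s_n$ and $d_n$ tend to zero, and $d_n$ is obtained by cancellation. This raises a question: *how accurately must $d_n$ be evaluated?*

Since Rockafellar's analysis of the proximal point method [13], the expected answer to such a question has been that summable errors are harmless. On the other hand, linesearch tests based on function values are known to be sensitive to cancellation and noise [14,15]. Stepsizes that accumulate past observations have been developed for variational inequalities, including noisy ones [16–18]. To our knowledge, the convergence theory of the quotient rule assumes that $d_n$ is exact, and no error threshold for this rule was known.

We show that summability is far from sufficient. Under Assumptions 1 and 2 below, and among positive, nonincreasing, summable error bounds $\varepsilon_n$, the exact condition is

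$$
\sum_{n=0}^\infty2^{-n}\log\frac1{\varepsilon_n}=\infty.\tag{B}
$$

Roughly, the number of correct digits must double at every iteration. Under (B), the iterates of smallest residual converge weakly to a solution. So does the whole sequence in finite dimensions, or when $f$ is monotone. Without (B), admissible errors make the method converge to a non-solution from every non-solution in the interior of the feasible set, provided that the initial stepsize is small.

The series in (B) has the form of Brjuno's series in small-divisor theory [19], and it comes from the same kind of quadratic recursion. There the recursion drives an error to zero. Here it drives the stepsize to zero.

Section 2 collects the background. Section 3 proves the criterion, its counterpart for random errors, and convergence of a safeguarded rule. Section 4 studies a scalar quadratic problem, on which Gaussian errors of any polynomial order cause failure with probability one for every initial stepsize in $(0,1/2]$.

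## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and $N_C$ is its normal cone. We write $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$, and we put $[t]_+=\max\{t,0\}$ and $\log^+t=[\log t]_+$.

**Definition 1** ([1])**.** For $f:\mathbb H\times\mathbb H\to\mathbb R$, the solution set of the equilibrium problem is

$$
S=\{q\in C:\ f(q,u)\ge0\ \text{ for all }u\in C\}.
$$

**Definition 2.** The bifunction $f$ is *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$.

**Lemma 1** ([20])**.** *Let $g:\mathbb H\to\mathbb R$ be convex and continuous, let $T$ be nonempty, closed and convex, and let $w\in\mathbb H$. Then $g+\frac12\|w-\cdot\|^2$ has a unique minimizer $y$ on $T$. Some $v\in\partial g(y)$ satisfies $w-v-y\in N_T(y)$, and $g(u)-g(y)\ge\langle w-y,u-y\rangle$ for all $u\in T$.*

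**Lemma 2** ([21])**.** *Let $S\ne\emptyset$. If $\|x_n-q\|$ converges for each $q\in S$ and every weak sequential cluster point of $\{x_n\}$ belongs to $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 3** ([1,22])**.** *Let $f$ be monotone on $C$, zero on the diagonal of $C\times C$, upper semicontinuous along segments in its first variable, and convex and lower semicontinuous in its second. For each $x\in\mathbb H$ and $\lambda>0$ there is $p\in C$ such that $\lambda f(p,u)\ge\langle x-p,u-p\rangle$ for all $u\in C$.*

The standard facts on random walks and martingales used below can be found in [23].

## 3. Main Results

**Assumption 1.** The set $S$ is nonempty, and:

- (A1) $f$ is pseudomonotone on $C$, and $f(x,x)=0$ for $x\in C$;
- (A2) for some $c>0$ and all $x,y,z\in\mathbb H$, $\ f(x,z)\le f(x,y)+f(y,z)+c\|x-y\|^2+c\|y-z\|^2$;
- (A3) $f(\cdot,u)$ is sequentially weakly upper semicontinuous on $C$ for each $u\in C$;
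- (A4) $f(x,\cdot)$ is convex and continuous on $\mathbb H$ for each $x\in\mathbb H$.

**Assumption 2.** The parameters satisfy $0<\beta\le\beta_n\le1$ and

$$
0\le\theta_n\le\theta_{n+1}\le\theta<\sqrt5-2,\qquad 0<\mu<\mu_\theta:=\frac{1-4\theta-\theta^2}{(1-\theta)^2}.
$$

Both assumptions are in force from now on. Note that $\theta<1/4$ and $\mu<1$. These are the hypotheses of [9] with two adjustments. We state (A4) on $\mathbb H$ because the second subproblem is posed on a set larger than $C$. We bound $\beta_n$ away from zero because summable $\beta_n$ can stall even the exact method.

---

**Algorithm 1** (The method of [9] with an inexact denominator)

**Initialization:** Take $x_{-1},x_0\in\mathbb H$ and $\xi_0>0$. Repeat the following steps for $n=0,1,\dots$

**Step 1:** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$ and
$$y_n=\arg\min_{u\in C}\{\xi_nf(w_n,u)+\tfrac12\|w_n-u\|^2\}.$$
Stop if $y_n=w_n$.

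**Step 2:** Take $v_n\in\partial_2f(w_n,y_n)$ with $w_n-\xi_nv_n-y_n\in N_C(y_n)$. Put $T_n=\{u:\langle w_n-\xi_nv_n-y_n,u-y_n\rangle\le0\}$ and
$$z_n=\arg\min_{u\in T_n}\{\xi_nf(y_n,u)+\tfrac12\|w_n-u\|^2\}.$$

**Step 3:** Put $x_{n+1}=(1-\beta_n)w_n+\beta_nz_n$.

**Step 4:** With $s_n,d_n$ as in (1), obtain $\hat d_n=d_n+e_n$, where $e_n\in\mathbb R$ is the error. Put
$$
\xi_{n+1}=\begin{cases}\min\{\xi_n,\ \mu s_n/(2\hat d_n)\}&\text{if }\hat d_n>0,\\ \xi_n&\text{otherwise.}\end{cases}
$$

---

**Remark 1.** Errors can affect Step 4 alone. For example, using $f-e_n$ in place of $f$ throughout iteration $n$ leaves Steps 1–3 unchanged and replaces $d_n$ by $d_n+e_n$. The same happens for a Nash–Cournot bifunction $\varphi(x,y)-\varphi(x,x)$, as in [9, Example 1], when $\varphi(y_n,y_n)$ is evaluated with error $e_n$.

Define the *residual* by $r_n=\sqrt{s_n}/\xi_n$. Let $k(n)$ be the first index at which $r_0,\dots,r_n$ attain their minimum.

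**Definition 3.** A run is *successful* if it stops at a solution, or if both of the following hold:

1. $y_{k(n)}$ converges weakly to some $q\in S$;
2. if $\dim\mathbb H<\infty$ or $f$ is monotone on $C$, then $x_n$, $w_n$ and $y_n$ converge weakly to $q$.

Lemmas 4–6 use only Steps 1–3. They hold for any positive nonincreasing stepsizes.

**Lemma 4.** *If $y_n=w_n$, then $w_n\in S$. Otherwise, for all $u\in C$ and $q\in S$,*

$$\|z_n-y_n\|^2\le\xi_nd_n\le c\xi_ns_n,\tag{2}$$

$$\xi_nf(y_n,u)\ge\langle w_n-z_n,u-y_n\rangle-c\xi_ns_n,\tag{3}$$

$$\|z_n-q\|^2\le\|w_n-q\|^2-s_n+2\xi_nd_n.\tag{4}$$

**Proof.** The choice of $v_n$ gives $C\subset T_n$ and

$$
\xi_n\big(f(w_n,u)-f(w_n,y_n)\big)\ge\xi_n\langle v_n,u-y_n\rangle\ge\langle w_n-y_n,u-y_n\rangle\qquad(u\in T_n).\tag{5}
$$

This proves the first assertion. By Lemma 1,

$$\xi_n\big(f(y_n,u)-f(y_n,z_n)\big)\ge\langle w_n-z_n,u-z_n\rangle\qquad(u\in C).$$

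Adding (5) evaluated at $z_n$, we get

$$
\xi_nf(y_n,u)+\xi_nd_n\ge\langle w_n-z_n,u-y_n\rangle+\|z_n-y_n\|^2 .
$$

Since $d_n\le cs_n$ by (A2), this gives (3), and the choice $u=y_n$ gives (2). For (4), take $u=q$ and use $f(y_n,q)\le0$ together with

$$
2\langle w_n-z_n,q-y_n\rangle=\|z_n-q\|^2-\|w_n-q\|^2+\|w_n-y_n\|^2-\|z_n-y_n\|^2.\qquad\square
$$

In the convergence proofs we may therefore assume that the run does not stop. Then $s_n,r_n,\xi_n>0$ for all $n$. We shall use the condition

$$
2\xi_nd_n\le\bar\mu s_n+\eta_n\ \text{ for all large }n,\quad\text{where }\bar\mu<\mu_\theta,\quad\eta_n\ge0,\quad\sum\eta_n<\infty.\tag{H}
$$

By (2), **condition (H) holds whenever $\xi_n\to0$.** The next lemma is the Lyapunov argument of [9,24] with an error term.

**Lemma 5.** *Under (H), the series $\sum s_n$ and $\sum\|x_{n+1}-x_n\|^2$ converge, and $\|x_n-q\|$ converges for every $q\in S$.*

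**Proof.** Put

$$\varrho=\frac{1-\mu_\theta}2=\frac{\theta(1+\theta)}{(1-\theta)^2},\qquad R=\varrho(1-\theta),\qquad\delta=\beta(\mu_\theta-\bar\mu)>0,$$

and write $\phi_n=\|x_n-q\|^2$ and $\Delta_n=\|x_n-x_{n-1}\|^2$. Step 3 gives $\|x_{n+1}-w_n\|^2\le2\beta_ns_n$. Convexity, (4) and (H) therefore give, for large $n$,

$$
\phi_{n+1}\le\|w_n-q\|^2-\varrho\|x_{n+1}-w_n\|^2-\delta s_n+\eta_n .
$$

Moreover,

$$\|w_n-q\|^2=(1+\theta_n)\phi_n-\theta_n\phi_{n-1}+\theta_n(1+\theta_n)\Delta_n,$$

$$\|x_{n+1}-w_n\|^2\ge(1-\theta_n)\Delta_{n+1}-\theta_n(1-\theta_n)\Delta_n\ge(1-\theta)(\Delta_{n+1}-\theta\Delta_n).$$

Since $\theta(1+\theta)+\theta R=R$ and $\theta_{n+1}\ge\theta_n$, the quantity $\Psi_n=\phi_n-\theta_n\phi_{n-1}+R\Delta_n$ satisfies

$$\Psi_{n+1}\le\Psi_n-\delta s_n+\eta_n.$$

Thus $\Psi_n$ is bounded above, and $\phi_n\le\theta\phi_{n-1}+\sup_i\Psi_i$ shows that $\phi_n$ is bounded. Hence $\Psi_n$ is also bounded below. It follows that $\Psi_n$ converges and $\sum s_n<\infty$.

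The inequality $\sqrt{\Delta_{n+1}}\le\theta\sqrt{\Delta_n}+\sqrt{2s_n}$ now gives $\sum\Delta_n<\infty$. In particular $\phi_n-\phi_{n-1}\to0$, so $\Psi_n=(1-\theta_n)\phi_n+o(1)$. As $\theta_n$ has a limit smaller than $1$, $\phi_n$ converges. $\square$

The next lemma does not require the stepsizes to stay away from zero. In the monotone case we remove the inertia using the weights of Attouch and Cabot [25], and then compare with an exact proximal sequence, in the spirit of almost-orbits [26]. The monotonicity of proximal residuals used in the proof is classical [27].

**Lemma 6.** *Suppose that (H) holds.*

*(i) If $\inf_n\xi_n>0$, then $r_n\to0$, and $x_n,w_n,y_n$ converge weakly to a point of $S$.*

*(ii) If $\liminf_n r_n=0$, then the run is successful.*

**Proof.** By Lemma 5, the sequences $x_n,w_n,y_n$ are bounded, their mutual distances tend to zero, and $s_n\to0$. Inequality (3) gives

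$$
f(y_n,u)\ge-\sqrt2\,r_n\|u-y_n\|-cs_n\qquad(u\in C).\tag{6}
$$

Consider any sequence of indices tending to infinity along which $r_n\to0$. By (6) and (A3), all weak cluster points along these indices lie in $S$. By Lemmas 2 and 5, the iterates converge weakly along them to a point of $S$. This proves (i).

In (ii), we have $k(n)\to\infty$ and $r_{k(n)}\to0$, so $y_{k(n)}\rightharpoonup q\in S$. In finite dimensions, the convergent sequence $\|x_n-q\|$ must then have limit zero.

Now let $f$ be monotone. Put $\tau_n=\sum_{i\ge n}\theta_n\theta_{n+1}\cdots\theta_i$, so that $\tau_n=\theta_n(1+\tau_{n+1})\in[0,1]$. Define

$$\hat x_n=x_n+\tau_n(x_n-x_{n-1}),\qquad\lambda_n=(1+\tau_{n+1})\beta_n\xi_n\in[\beta\xi_n,2\xi_n].$$

Then $\hat x_n-\hat x_{n+1}=(1+\tau_{n+1})\beta_n(w_n-z_n)$, and (3) yields

$$
\lambda_nf(y_n,u)\ge\langle\hat x_n-\hat x_{n+1},u-y_n\rangle-2c\xi_0s_n\qquad(u\in C).\tag{7}
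$$

By Lemma 5, the vectors $h_n=\hat x_{n+1}-y_n$ are square summable.

Fix $N$ and put $p_N=y_N$. Lemma 3 provides points $p_{n+1}\in C$, for $n\ge N$, such that

$$
f(p_{n+1},u)\ge\langle a_n,u-p_{n+1}\rangle\quad(u\in C),\qquad a_n=\frac{p_n-p_{n+1}}{\lambda_n}.\tag{8}
$$

We first compare $p_n$ with $x_n$. Let $D_n=\hat x_n-p_n$. Take $u=p_{n+1}$ in (7) and $u=y_n$ in (8). Monotonicity gives

$$\langle D_{n+1}-D_n,\ D_{n+1}-h_n\rangle\le2c\xi_0s_n .$$

By Young's inequality, $\|D_{n+1}\|^2\le\|D_n\|^2+\|h_n\|^2+4c\xi_0s_n$. Since $\hat x_N-y_N\to0$ and $\hat x_n-x_n\to0$, we conclude that

$$
\sup_{n\ge N}\|p_n-x_n\|\to0\qquad\text{as }N\to\infty.\tag{9}
$$

Next we bound $a_n$. Monotonicity at the pair $p_{n+1},p_{n+2}$, together with (8), gives $\|a_{n+1}\|^2\le\langle a_n,a_{n+1}\rangle$. Hence $\|a_n\|$ is nonincreasing. Monotonicity at the pair $y_N,p_{N+1}$, together with (6) and (8), gives

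$$
\|a_N\|^2\le\sqrt2\,r_N\|a_N\|+\frac{cs_N}{\lambda_N}\le\sqrt2\,r_N\|a_N\|+\frac{c\xi_0}\beta r_N^2 .
$$

Thus $\|a_n\|\le Kr_N$ for all $n\ge N$, with $K$ independent of $N$.

Let $\bar x$ be a weak cluster point of $\{x_n\}$. Choose $N_i\to\infty$ with $r_{N_i}\to0$, and then $m_i>N_i$ with $x_{m_i}\rightharpoonup\bar x$. Let $\tilde p_i\in C$ be the point $p_{m_i}$ of the proximal sequence started at time $N_i$. By (9), $\tilde p_i\rightharpoonup\bar x$. By (8), $f(\tilde p_i,u)\ge-Kr_{N_i}\|u-\tilde p_i\|$ for $u\in C$. So $\bar x\in S$ by (A3), and Lemma 2 completes the proof. $\square$

We now turn to Step 4.

**Lemma 7.** *Let $\sum|e_n|<\infty$, and let $n_0<n_1<\cdots$ be the indices at which $e_n>0$. Suppose that there are finitely many such indices, or that $e_{n_j}\le\varepsilon_j$ for all large $j$, where $\{\varepsilon_j\}$ is positive, nonincreasing and satisfies (B). Then the run of Algorithm 1 is successful.*

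**Proof.** Step 4 ensures that $2\xi_{n+1}\hat d_n\le\mu s_n$. Hence

$$
2\xi_nd_n\le\mu\frac{\xi_n}{\xi_{n+1}}s_n+2\xi_0[-e_n]_+ .\tag{10}
$$

If $\inf\xi_n>0$, then $\xi_n/\xi_{n+1}\to1$. So (H) holds and Lemma 6 applies.

Suppose that $\xi_n\to0$. Then (H) holds again, and it suffices to prove $\liminf r_n=0$. If $4c\xi_n\le\mu$ and $\xi_{n+1}<\xi_n$, then

$$\mu s_n=2\xi_{n+1}(d_n+e_n)\le\tfrac12\mu s_n+2\xi_{n+1}e_n.$$

Consequently, for all large $n$,

$$
\xi_{n+1}<\xi_n\quad\Longrightarrow\quad e_n>0\ \text{ and }\ \xi_{n+1}\ge\frac{\mu r_n^2\xi_n^2}{4e_n}.\tag{11}
$$

In particular, there are infinitely many $n_j$, and $\xi_{n_{j+1}}=\xi_{n_j+1}$ for large $j$.

Assume that $\liminf r_n>0$, so that $\gamma=\frac\mu4\inf_nr_n^2>0$. Put $A_j=-\log(\gamma\xi_{n_j})$ and $\ell_j=\log(1/\varepsilon_j)$. Then $A_j\to\infty$, and by (11) there is $J$ such that

$$A_j\le A_{j+1}\le\max\{A_j,\ 2A_j-\ell_j\}\qquad(j\ge J).$$

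If $A_j\le\ell_j$ for some $j\ge J$, then $A_{j+1}=A_j\le\ell_{j+1}$. By induction the sequence $A_j$ would be eventually constant, which is impossible. Hence $A_j>\ell_j$, and so $A_{j+1}\le2A_j-\ell_j$, for all $j\ge J$. Dividing by $2^{j+1}$ and summing, we obtain for large $m$

$$\sum_{j=J}^m2^{-j-1}\ell_j\le2^{-J}A_J-2^{-m-1}A_{m+1}\le2^{-J}A_J .$$

This contradicts (B). $\square$

For the converse we need a local bound, which turns out to follow from Assumption 1.

**Lemma 8.** *Let $x_0\in(\operatorname{int}C)\setminus S$. There are $M,\delta>0$ such that the closed ball $U$ with center $x_0$ and radius $\delta$ lies in $C\setminus S$, and*

$$f(x,y)\ge-M\|y-x\|\qquad(x\in U,\ y\in\mathbb H).$$

**Proof.** The set $S$ is closed by (A3). Choose $\delta$ so that the closed ball $V$ with center $x_0$ and radius $2\delta$ lies in $C\setminus S$ and $f(x_0,\cdot)\le1$ on $V$. For $x\in V$, convexity and (A2) give

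$$2f(x,x_0)\le f(x,2x_0-x)\le f(x,x_0)+f(x_0,2x_0-x)+8c\delta^2 .$$

Thus $f(x,x_0)\le1+8c\delta^2$. A second use of (A2) gives $f\le2+16c\delta^2$ on $V\times V$. For $x\in U$, every element of the nonempty set $\partial_2f(x,x)$ therefore has norm at most $M=(2+16c\delta^2)/\delta$. $\square$

**Theorem 1.** *Let $x_{-1}=x_0\in(\operatorname{int}C)\setminus S$. Fix an error sequence, and suppose that there are indices $n_0<n_1<\cdots$ with*

$$e_{n_j}>0,\qquad K:=\sup_j\frac{n_j+1}{j+1}<\infty,\qquad\sum_j2^{-j}\log^+\frac1{e_{n_j}}<\infty .$$

*Then there are $B\ge1$ and $\xi^*\in(0,1/(2B)]$ with the following property. For every $\xi_0\le\xi^*$, Algorithm 1 never stops, $\xi_{n_j}\le(B\xi_0)^{2^j}$ for all $j$, and $x_n,w_n,y_n$ converge strongly to a point of $C\setminus S$.*

**Proof.** Take $M,\delta,U$ from Lemma 8, and put

$$
L_j=\log^+\frac{M^2}{e_{n_j}},\qquad B=\exp\Big(\sum_j2^{-j-1}L_j\Big),\qquad\xi^*=\frac1B\min\Big\{\frac12,\ \frac1{2c},\ \frac\delta{14MK}\Big\}.
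$$

We prove by induction that $w_n\in U$ for all $n$. This is clear for $w_0=x_0$. Suppose that $w_0,\dots,w_n\in U$, and let $i\le n$.

Iteration $i$ does not stop, because $w_i\notin S$. Taking $u=w_i$ in (5) gives $\|w_i-y_i\|^2\le-\xi_if(w_i,y_i)$, so $\|w_i-y_i\|\le M\xi_i$. Since $2c\xi_i\le1$, (2) gives $\|z_i-y_i\|\le\|w_i-y_i\|$. Therefore

$$
s_i\le2M^2\xi_i^2,\qquad\|x_{i+1}-x_i\|\le\theta\|x_i-x_{i-1}\|+2M\xi_i .\tag{12}
$$

If $n_j\le n$, then $\hat d_{n_j}\ge e_{n_j}>0$ by (2), so Step 4 gives $\xi_{n_j+1}\le\exp(L_j)\,\xi_{n_j}^2$. Taking logarithms and iterating, with $n_{-1}=-1$, we obtain

$$\xi_i\le(B\xi_0)^{2^j}\qquad(n_{j-1}<i\le n_j,\ \ i\le n).$$

Since $B\xi_0\le1/2$ and $2^j-1\ge j$, it follows that

$$\sum_{i\le n}\xi_i\le KB\xi_0\sum_{j\ge0}(j+1)2^{-j}=4KB\xi_0 .$$

By (12) and $\theta<1/4$,

$$\sum_{i\le n}\|x_{i+1}-x_i\|\le11MKB\xi_0,\qquad\|w_{n+1}-x_0\|\le14MKB\xi_0\le\delta .$$

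This closes the induction. The sequence $\{x_n\}$ has finite length, and its limit lies in $U$. The sequences $w_n$ and $y_n$ have the same limit. $\square$

We can now state the criterion.

**Theorem 2.** *Let $\{\varepsilon_n\}$ be positive, nonincreasing and summable, and fix parameters satisfying Assumption 2. The following are equivalent.*

*(i) $\sum_n2^{-n}\log(1/\varepsilon_n)=\infty$.*

*(ii) For every problem satisfying Assumption 1, every initialization and all errors with $|e_n|\le\varepsilon_n$, the run of Algorithm 1 is successful.*

*If (i) fails, then for every such problem and every $x_{-1}=x_0\in(\operatorname{int}C)\setminus S$, the errors $e_n=\varepsilon_n$ cause strong convergence to a non-solution for all sufficiently small $\xi_0$.*

**Proof.** Assume (i). The indices of the positive errors satisfy $n_j\ge j$, so $e_{n_j}\le\varepsilon_{n_j}\le\varepsilon_j$. Lemma 7 gives (ii).

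If (i) fails, apply Theorem 1 with $n_j=j$. This proves the last assertion. It also refutes (ii), for instance with $C=\mathbb H=\mathbb R$, $f(x,y)=(y^2-x^2)/2$ and $x_0=1$. $\square$

**Remark 2.** A large initial stepsize does not prevent failure. The data $(\lambda f,\varepsilon_n,\xi_0)$ and $(f,\varepsilon_n/\lambda,\lambda\xi_0)$ generate the same iterates, and enlarging the errors does not decrease $\xi^*$. So if (B) fails, any prescribed $\xi_0$ fails on $\lambda f$ for small $\lambda>0$.

Allowing the stepsize to increase does not help either, as long as the cap is kept. When $n_j=j$, the proof of Theorem 1 needs only the inequality $\xi_{n+1}\le\mu s_n/(2\hat d_n)$.

By (11), only positive errors can reduce a small stepsize. Random signs therefore move the threshold.

**Theorem 3.** *Let $e_n=\sigma_ng_n$, where the $\sigma_n>0$ are deterministic and the $g_n$ are independent and identically distributed. Assume that*

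$$\alpha=\mathbb P(g_0>0)>0,\qquad\mathbb E|g_0|<\infty,\qquad\mathbb E\big[\log^+(1/g_0);\,g_0>0\big]<\infty .$$

*(i) If $\sigma_n\le\exp(-2^{\alpha n})$ for large $n$, then almost surely every run is successful.*

*(ii) Suppose that $\sigma_n\ge\exp(-a^n)$ for large $n$, where $1<a<2^\alpha$, and that $x_{-1}=x_0\in(\operatorname{int}C)\setminus S$. Then almost surely there is $\xi^*>0$ such that every run with $\xi_0\le\xi^*$ converges strongly to a non-solution.*

*In particular, for standard Gaussian $g_n$ and $\sigma_n=\exp(-a^n)$ with $a>1$, almost sure success is guaranteed exactly when $a\ge\sqrt2$.*

**Proof.** Let $n_0<n_1<\cdots$ be the indices with $g_n>0$. Then $n_j+1$ is a sum of $j+1$ independent geometric variables with mean $1/\alpha$. Hence $n_j/j\to1/\alpha$ almost surely. The centered random walk $\alpha(n_j+1)-(j+1)$ is almost surely nonnegative infinitely often, so $\alpha n_j\ge j$ infinitely often. By the Borel–Cantelli lemma, almost surely $|g_n|\le n$ for large $n$ and $\log^+(1/g_{n_j})\le n_j$ for large $j$.

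In case (i), $|e_n|\le\exp(-2^{\alpha n-1})$ for large $n$. Put $\varepsilon_j=\exp(-2^{\alpha n_j-1})$. Then $2^{-j}\log(1/\varepsilon_j)\ge1/2$ infinitely often, and Lemma 7 applies.

In case (ii), $\log^+(1/e_{n_j})\le a^{n_j}+n_j$ for large $j$. Since $a^{1/\alpha}<2$, the series in Theorem 1 converges by the root test, and that theorem applies. $\square$

Failure requires large relative reductions of the stepsize while $s_n$ is small. The following safeguard forbids them. Its proof adapts the argument for accumulated stepsizes in [17].

**Theorem 4.** *Fix $0\le\kappa_1\le\kappa_2$ with $\kappa_2>0$. Let $\tilde\xi_{n+1}$ be the value proposed by Step 4, and take as $\xi_{n+1}$ its projection onto*

$$\Big[\frac{\xi_n}{1+\kappa_2s_n},\ \frac{\xi_n}{1+\kappa_1s_n}\Big].$$

*Suppose either that $\kappa_1>0$, with no restriction on the errors, or that $\sum[-e_n]_+<\infty$. Then, in any real Hilbert space, the method stops at a solution, or else $\inf\xi_n>0$ and $x_n,w_n,y_n$ converge weakly to a point of $S$.*

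**Proof.** If $\xi_n\to0$, then (H) holds, and $\sum s_n<\infty$ by Lemma 5. But then $\xi_n\ge\xi_0\exp(-\kappa_2\sum_is_i)>0$ for all $n$, a contradiction. Thus $\inf\xi_n>0$, which means that $\prod_n(\xi_n/\xi_{n+1})<\infty$. By Lemma 6(i), it remains to verify (H).

If $\kappa_1>0$, then $\prod(1+\kappa_1s_n)<\infty$. So $\sum s_n<\infty$, and (2) gives (H) with $\eta_n=2c\xi_0s_n$.

In the other case, let $I=\{n:\xi_{n+1}>\tilde\xi_{n+1}\}$. For $n\in I$ we have $\xi_n/\xi_{n+1}=1+\kappa_2s_n$, so $\sum_{n\in I}s_n<\infty$. Use $2\xi_nd_n\le2c\xi_0s_n$ for $n\in I$. For $n\notin I$, inequality (10) remains valid. Together these give (H). $\square$

**Note:** For a variational inequality, $f(x,y)=\langle F(x),y-x\rangle$, and the denominator can be computed as

$$d_n=\langle F(w_n)-F(y_n),z_n-y_n\rangle.$$

An error of norm at most $\varepsilon_n$ in the difference $F(w_n)-F(y_n)$ then gives $|e_n|\le\varepsilon_n\sqrt{s_n}$. The factor $\sqrt{s_n}$ removes the need for (B).

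**Corollary 1.** *If $|e_n|\le\varepsilon_n\sqrt{s_n}$ and $\sum\varepsilon_n<\infty$, then every run of Algorithm 1 is successful.*

**Proof.** If $\inf\xi_n>0$, then (10) and $2|e_n|\le\varepsilon_n(1+s_n)$ give (H). If $\xi_n\to0$, then (H) holds, and (11) gives $r_n<4\varepsilon_n/\mu$ at each of the infinitely many late reductions of the stepsize. Lemma 6 applies in both cases. $\square$

## 4. Examples

This section is analytic and uses no computer experiments. We take

$$
C=\mathbb H=\mathbb R,\qquad f(x,y)=\tfrac12(y^2-x^2),\qquad x_{-1}=x_0>0,\qquad0<\xi_0\le\tfrac12.\tag{13}
$$

Assumption 1 holds and $S=\{0\}$. The range of $\xi_0$ contains the values reported in the experiments of [9]. A direct calculation gives

$$
y_n=z_n=\frac{w_n}{1+\xi_n},\qquad d_n=0,\qquad s_n=\frac{\xi_n^2w_n^2}{(1+\xi_n)^2},\qquad x_{n+1}=\Big(1-\frac{\beta_n\xi_n}{1+\xi_n}\Big)w_n .
$$

If $0<x_n\le x_{n-1}\le2x_n$, then $\frac34x_n\le w_n\le x_n$ and $\frac12x_n\le x_{n+1}\le w_n$. By induction, $x_n$ and $w_n$ are positive and nonincreasing. The numbers $u_n=1-x_{n+1}/x_n\in[0,1/2]$, with $u_{-1}=0$, satisfy

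$$
\tfrac23\beta\xi_n\le u_n\le\xi_n+\tfrac12u_{n-1}.\tag{14}
$$

Hence $\lim x_n>0$ if and only if $\sum\xi_n<\infty$. Without errors, the stepsize is constant and $x_n\to0$ geometrically.

**Example 1.** Use the parameters $\mu=0.22$, $\theta_n=0.2$, $\beta_n=0.85$ and $\xi_0=0.1$ from [9]. Take $x_0=1$ and the summable errors $e_n=0.1\cdot2^{-n}$. Since $s_n\le\xi_n^2$, the numbers $\zeta_n=2.2\cdot2^n\xi_n$ satisfy $\zeta_{n+1}\le\zeta_n^2$, with $\zeta_0=0.22$. It follows that $\sum\xi_n<0.112$, and

$$\lim x_n\ge1-\frac{0.85}{0.8}\sum\xi_n>0.88 .$$

For this problem, failure requires neither a small initial stepsize nor specially chosen errors.

**Theorem 5.** *Consider (13) with any parameters satisfying Assumption 2. Let $e_n=\sigma(n+1)^{-\nu}g_n$, where $\sigma,\nu>0$ are arbitrary and the $g_n$ are independent standard Gaussian variables. Then $\lim x_n>0$ almost surely.*

**Proof.** Write $\sigma_n=\sigma(n+1)^{-\nu}$ and $Q(t)=\mathbb P(g_0>t)$. Let $\mathcal F_n$ be generated by $g_0,\dots,g_{n-1}$, and let $E$ be the event $\{\sum\xi_n<\infty\}$. Define the $\mathcal F_n$-measurable variable

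$$t_n=\frac{\mu\xi_nw_n^2}{2(1+\xi_n)^2\sigma_n}.$$

Step 4 reads $\xi_n/\xi_{n+1}=\max\{1,g_n/t_n\}$. The function $\xi^{2/3}(1+\xi)^{-2}$ is increasing on $(0,1/2]$, and $w_n$ is nonincreasing. Therefore

$$
t_{n+1}\le e^{\nu/(n+1)}\,t_n\max\{1,g_n/t_n\}^{-1/3}.\tag{15}
$$

Put $h(t)=Q(t)/t^2$.

*Claim 1. Almost surely, $nh(t_n)\ge1/4$ infinitely often.*

The Gaussian bound $\mathbb E[g_0-t]_+\le Q(t)/t$ gives $\mathbb E\max\{1,g_0/t\}\le1+h(t)$. So $\xi_n^{-1}\prod_{i<n}(1+h(t_i))^{-1}$ is a nonnegative supermartingale, and it is almost surely bounded.

Suppose that it is bounded and that $nh(t_n)<1/4$ for all large $n$. Then $\inf_{n\ge1}n^{1/4}\xi_n>0$. By (14), $x_n$ decays faster than every power of $n$. Thus $t_n\to0$ and $h(t_n)\to\infty$, a contradiction.

*Claim 2. There are constants $\pi_0>0$ and $n_*$ such that $\mathbb P(E\mid\mathcal F_n)\ge\pi_0$ whenever $n\ge n_*$ and $nh(t_n)\ge1/4$.*

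Condition on $\mathcal F_n$ and put $V=t_n^2$. We first show that, with probability bounded below, $t_{n'}\le2$ at an $\mathcal F_n$-measurable time $n'\ge n$. If $V<2$, take $n'=n$.

Let $V\ge2$. From $nQ(\sqrt V)\ge V/4$ and $Q(t)\le\frac12e^{-t^2/2}$ we get $V\le2\log n$. For large $n_*$, the integer $m=\lfloor n/(4\nu V)\rfloor$ is therefore at least $n/(8\nu V)$. Hence

$$mQ(\sqrt V)\ge\frac1{32\nu}.$$

Divide the iterations from $n$ onward into blocks of length $m$, numbered $j=0,1,\dots$. Within one block, the exponential factors in (15) multiply $t_i^2$ by at most $e^{1/(2V)}\le1+1/V$. Define the finite positive constant

$$b=\sup_{W\ge2}\Big\{\frac{(W+1)^7}{W^3(W-1)^3}-W\Big\}.$$

Suppose that a block starts with $t^2\le W$, where $2\le W\le V$, and contains an index $i$ with $g_i\ge\sqrt{W+b}$. Then $t_i^2\le W+1$. By (15), the block ends with

$$t^2\le(1+1/W)(W+1)^{4/3}(W+b)^{-1/3}\le W-1 .$$

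Apply this to block $j$ with $W=V-j$, for $0\le j\le\lfloor V\rfloor-2$. If each of these blocks contains the required index, then $t^2<2$ at the end of the last one. Call this time $n'$.

The function $e^{t^2/2}Q(t)$ is decreasing, and $c_0=\inf_{W\ge2}Q(\sqrt{W+b})/Q(\sqrt W)$ is positive. Hence

$$mQ\big(\sqrt{V-j+b}\big)\ge\frac{c_0e^{j/2}}{32\nu}.$$

By independence, all the required indices exist with probability at least

$$\pi_1=\prod_{j\ge0}\Big(1-\exp\big(-c_0e^{j/2}/(32\nu)\big)\Big)>0 .$$

Now take $n_*\ge10\nu$ and suppose that $t_{n'}\le2$. If $g_{n'}\ge16e^{10}$, then (15) gives $t_{n'+1}\le e^{-3}$. As long as $t_i\le e^{-3}$, it also gives

$$\log t_{i+1}\le\log t_i+\tfrac1{10}-\mathbf 1_{\{g_i\ge1\}} .$$

The increments $\frac1{10}-\mathbf 1_{\{g_i\ge1\}}$ are independent and identically distributed. Their mean is negative because $Q(1)>1/10$. So, with a fixed probability $\pi_2>0$, all their partial sums starting at $n'+1$ are nonpositive.

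On this event, $t_i\le e^{-3}$ for all $i>n'$, and the stepsize is divided by at least $e^3$ whenever $g_i\ge1$. By the strong law of large numbers, $\xi_i$ then decays geometrically. This proves Claim 2 with $\pi_0=\pi_1Q(16e^{10})\pi_2$.

The two claims give $\limsup_n\mathbb P(E\mid\mathcal F_n)\ge\pi_0$ almost surely. By Lévy's zero–one law, $\mathbb P(E\mid\mathcal F_n)\to\mathbf 1_E$ almost surely. Hence $\mathbb P(E)=1$, and (14) completes the proof. $\square$

## 5. Conclusions

Under Assumptions 1 and 2, with exact subproblems, the stepsize rule of [9] tolerates nonincreasing summable absolute error bounds in its denominator exactly when (B) holds. Centered Gaussian errors lower the critical growth factor of the precision from $2$ to $\sqrt2$, which is still impractical. The difficulty comes from the rule itself: the safeguard of Theorem 4 removes it without knowledge of the errors or of the Lipschitz-type constant.

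One case remains open. For the unmodified rule under (B), with a nonmonotone bifunction in infinite dimensions, we have proved weak convergence of the iterates of smallest residual. We have not proved it for the whole sequence when the stepsize tends to zero.
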